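\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Regular decomposition of hypergraphs: the exact recovery threshold for block models with classes of vertices, pairs and larger sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularity lemma for $r$-uniform hypergraphs partitions not only the vertices, but also the pairs, the triples and so on. We study the corresponding stochastic block models, in which every set of at most $d<r$ vertices has a hidden class. For every such model we find the sharp threshold for recovering exactly which $r$-sets have which hyperedge probability. At density scale $\rho$ the threshold is $\rho\binom{n}{r-d}I=d\log n$, where $I$ is an explicit Chernoff--Hellinger divergence. One estimator, which is told nothing about the model, attains it for all models. This holds although for $d\ge2$ the hidden classes themselves are in general not identifiable. Above the threshold, the planted decomposition also gives an essentially shortest description of the hypergraph among all codes.
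\end{abstract}

\tableofcontents

\section{Introduction}

Many large data sets record interactions among three or more objects at a time, and so take the form of hypergraphs. As with graphs, one would like to replace such an object by a short description of its structure and to treat the remainder as noise. The first question is what should count as structure.

For graphs, Reittu, Bazs\'o and Norros \cite{RBN} gave a principled answer, which they called Regular Decomposition. Szemer\'edi's Regularity Lemma says what structure an arbitrary large graph has. The model class should therefore be the random counterpart of that structure, the stochastic block model, and models should be compared by the Minimum Description Length (MDL) principle. They supported the method by proving that it identifies the blocks of a dense block model, under restrictions on the competing partitions. They name hypergraphs among the objects of interest, but do not treat them.

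Applied to hypergraphs, their principle does not lead to the model usually called the hypergraph stochastic block model, in which only vertices have classes. A standard example shows why. Give every \emph{pair} of vertices a random sign, and let the probability of a triple depend on the product of its three signs. This hypergraph is highly compressible, yet it has the same density between any three large sets of vertices. Accordingly, the hypergraph regularity lemma \cite{Gowers,RS} uses a hierarchy of partitions: of vertices, of pairs, and so on up to $(r-1)$-sets. The block models it suggests have hidden classes on all these levels. We ask when their structure can be recovered from one observed hypergraph.

The usual route to such a result is to estimate most of the classes, and then to correct each class with the help of the others. Here that route is blocked at the first step. In the example, reversing all signs at one vertex changes no probability. Exponentially many labellings therefore fit equally well, and the sign of any given pair is independent of the data. With more levels, changes on one level can be compensated on the levels above it. It is then unclear whether an estimator can do as well as an oracle that is told all classes but one, since the oracle uses information that the data does not contain.

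We show that it can. The key is Proposition \ref{predict}: whatever the other hidden classes reveal about the hyperedge probabilities around a set can also be read from the hyperedge probabilities elsewhere. This lets us work with the probabilities alone, without ever aligning classes.

Our contributions, collected in Theorem \ref{main}, are (i) the sharp threshold for exact recovery in every block model of this kind, for every $r$, (ii) an estimator that reaches the threshold without knowing the parameters, the numbers of classes or the number of levels, and (iii) the optimality of the planted decomposition in the sense of MDL.

Section \ref{basics} defines the models. Section \ref{results} introduces the codes and states the theorem, and Section \ref{proofs} proves it in a sequence of propositions. Section \ref{algos} deals with running time. Three probabilistic estimates are deferred to Appendix \ref{app}.

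\subsection{Related work}

For graphs, Abbe and Sandon \cite{AS1} found the exact recovery threshold of the general block model and introduced the Chernoff--Hellinger divergence. In \cite{AS2} they reached it without knowledge of the parameters. Zhang and Tan \cite{ZT} and Dumitriu and Wang \cite{DW} obtained the threshold for hypergraphs with classes of vertices. These results are the case $d=1$ of our threshold, and in that case they come with efficient algorithms. The new cases are $d\ge2$. Recent work on hypergraph block models, such as \cite{FSZ}, also concerns classes of vertices.

Latent variables on pairs and larger sets are classical in the theory of exchangeable arrays \cite{Aldous,Hoover,Austin} and hypergraph limits \cite{ES}. Kallenberg \cite{Kallenberg} studied the estimation of the law of such an array. Balasubramanian \cite{Bala} proposed hypergraph limits as statistical models, noted the difficulty of estimating general ones, and restricted attention to latent variables on vertices. We know of no earlier exact recovery threshold for the general models. A special case of our formula agrees with the homological connectivity threshold of Linial, Meshulam and Wallach \cite{LM,MW}; see Example \ref{parity}.

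Several of our tools are borrowed. Describing an array through its values on auxiliary vertices is the idea behind proofs of the Aldous--Hoover theorem \cite{Austin}. It was used for regularization by Tao \cite{Tao} and Ishigami \cite{Ishigami}, and for local repair by Austin and Tao \cite{AT}. Proposition \ref{predict} is a quantitative relative of the conditional independence found in that theory. Its proof combines an energy increment with the repeated Cauchy--Schwarz argument of \cite{Gowers,CHPS,Towsner}. Reserving most of the data for a final local likelihood test follows \cite{AS1}.

\section{Basics and definitions}\label{basics}

Throughout, $r\ge2$ is fixed, $V=[n]=\{1,\dots,n\}$, and logarithms are natural. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the model and may change from line to line.

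\subsection{Hierarchies of partitions}

The hypergraph regularity lemma first partitions the vertices. It then partitions the pairs between each two classes of vertices, then the triples over each three compatible classes of pairs, and so on. We need only the shape of this structure.

\begin{definition}
Let $0\le d<r$ and let $\Sigma$ be a finite alphabet. A \emph{labelling of depth $d$} is a map $x$ from the non-empty tuples of at most $d$ distinct vertices to $\Sigma$. For a set $S$ with $1\le|S|\le d$, the \emph{class} $x_S$ is the restriction of $x$ to the orderings of $S$. The \emph{boundary} of $S$ is the restriction of $x$ to the shorter tuples inside $S$. For any set $W$, we write $x|W$ for the restriction of $x$ to the tuples inside $W$.
\end{definition}

\subsection{Stochastic block models of depth $d$}

\begin{definition}\label{model}
A \emph{block model of depth $d$} consists of the following.
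\begin{itemize}
\item For each $s\in[d]$ and each boundary $\beta$ of $[s]$, a probability distribution $\pi_s(\cdot\mid\beta)$ on the classes of $[s]$. The value $\pi_s(a\mid\beta)$ is unchanged when the same permutation of $[s]$ is applied to $a$ and $\beta$.
\item A function $D\ge0$ on the labellings of $[r]$, invariant under permutations of $[r]$.
\end{itemize}
A random labelling $x$ of $V$ is drawn level by level. Given the lower levels, the classes of the $s$-sets are independent, each with law $\pi_s$ given its boundary. For an $r$-set $e$ put $P_e=D(x|e)$. Given $x$, the hypergraph $H$ contains each $e$ independently with probability $\rho P_e$. The model is fixed, while $\rho=\rho_n$ may depend on $n$, subject to $\rho P_e\le1$.
\end{definition}

Depth $1$ gives the usual block models of graphs and hypergraphs. Depth $r-1$ includes all step functions in the theory of hypergraph limits, and these are dense among all limits \cite{ES}.

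Two properties follow directly from the construction. The law of $x$ is invariant under permutations of the vertices. For any sets $W,W'$, the restrictions $x|W$ and $x|W'$ are conditionally independent given $x|(W\cap W')$.

Let $v_1<\dots<v_q=K$ be the values that $P_e$ takes with positive probability. The \emph{colour} of $e$ is the index $\chi(e)$ with $P_e=v_{\chi(e)}$. \emph{Exact recovery} means finding $\chi(e)$ for all $\binom nr$ sets $e$. The colouring is precisely the part of $x$ on which the law of $H$ depends.

\begin{definition}\label{divergence}
Let $\beta$ be a boundary of $[d]$ that has positive probability. Call a class $a$ \emph{admissible} if $\pi_d(a\mid\beta)>0$. Let $a,a'$ be admissible. Draw a labelling of $[r]$ conditioned on the boundary of $[d]$ being $\beta$. Let $p$ and $p'$ be the values of $D$ when the class of $[d]$ is set to $a$ and to $a'$, with all other classes kept. Define
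\begin{equation}\label{psi}
\psi(t)=\E\big[(1-t)p+tp'-p^{1-t}p'^{\,t}\big],\qquad
\Delta(\beta;a,a')=\max_{0\le t\le1}\psi(t),
\end{equation}
where $p^{1-t}p'^{\,t}$ is read as $0$ if $pp'=0$. Distinct classes $a,a'$ are \emph{twins} if $\Delta=0$, that is, if $p=p'$ almost surely. The model has \emph{proper depth} $d$ if some $\Delta$ is positive. In that case $I$ denotes the smallest positive value of $\Delta$.
\end{definition}

If no $\Delta$ is positive, then $P_e$ does not depend on level $d$, and that level can be deleted. Hence every model with at least two colours can be written with a proper depth.

\begin{example}\label{parity}
In the \emph{parity model} the $d$-sets carry independent uniform signs, and the lower levels are constant. We set $P_e=1+\theta\sigma_e$, where $0<\theta\le1$ and $\sigma_e$ is the product of the signs inside $e$. Then $I=1-\sqrt{1-\theta^2}$. For $d=r-1$ and $\theta=1$, the threshold below is $\rho\sim(r-1)\log n/n$, as in \cite{LM,MW}.
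\end{example}

\section{The Regular Decomposition approach to hypergraphs}\label{results}

\subsection{Block model codes}

\begin{definition}
Let $y$ be a labelling of $V$, of any depth below $r$, with alphabet $[k]$. The \emph{block model code} of $H$ with respect to $y$ has two parts.
\begin{itemize}
\item The \emph{model part} lists the depth, the number $k$, and the following counts. For each $s\le r$ and each labelling of $[s]$, it gives the number of ordered $s$-tuples on which $y$ induces that labelling. For $s=r$ it also gives the number of these that are hyperedges. Ratios of the counts define an empirical block model, with $\rho=1$.
\item The \emph{data part} encodes $y$, and then $H$ given $y$, by the Shannon codes of the empirical model.
\end{itemize}
The total length in nats is denoted by $L(H\mid y)$.
\end{definition}

For graphs this is the code of \cite{RBN}, up to $O(k^2\log n)$ in the model part. The empirical model maximizes the probability of $(y,H)$ among block models. So the planted labelling satisfies
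\begin{equation}\label{planted}
L(H\mid x)\le-\log\PP(x,H)+O(\log n).
\end{equation}

\subsection{Accuracy of block structure identification}

\begin{thm}\label{main}
Consider a block model of proper depth $d$, where $1\le d<r$. Put $\lambda=\rho\binom n{r-d}$ and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item\label{upper} There is an estimator, whose only input is $H$ and which is the same for all models, that recovers $\chi$ exactly w.h.p.\ whenever
\begin{equation}\label{above}
\lambda I\ge(d+\epsilon)\log n.
\end{equation}
\item\label{lower} If $\lambda I\le(d-\epsilon)\log n$, then every estimator recovers $\chi$ with probability tending to $0$, even if it knows the model and $\rho$.
\item\label{plateau} Assume \eqref{above} and that there are no twins. For any sequence of prefix codes for hypergraphs on $[n]$, w.h.p.\ the codeword of $H$ has length at least $L(H\mid x)-Cn^{d-1}\log n$. In particular, w.h.p.\ no labelling of any depth, with any number of classes, improves on $L(H\mid x)$ by more than $Cn^{d-1}\log n$.
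\item\label{shallow} Assume \eqref{above} and fix $k$. W.h.p., every labelling $y$ of depth less than $d$ with at most $k$ symbols satisfies $L(H\mid y)\ge L(H\mid x)+c\rho n^r$.
\end{enumerate}
\end{thm}

\begin{proof}
Claim \ref{upper} is Proposition \ref{exact}, which rests on Propositions \ref{predict}--\ref{lists}. Claims \ref{lower}, \ref{plateau} and \ref{shallow} are Propositions \ref{converse}, \ref{codeprop} and \ref{shallowprop}.
\end{proof}

\begin{remark}
Describing $x$ costs order $n^d$ nats, so the error in claim \ref{plateau} is small even compared with the cost of the partitions. Claims \ref{plateau} and \ref{shallow} say that the code length drops by the order of the number of hyperedges on reaching the planted decomposition, and hardly at all afterwards. For graphs, claim \ref{plateau} gives the $O(\log n)$ bound of \cite[Theorem 4.1]{RBN} with no restriction on the competing partition, in the variant where blocks are assigned independently.
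\end{remark}

\begin{remark}
For $d=1$ without twins, $\chi$ determines the vertex partition w.h.p. Indeed, $u$ and $v$ lie in the same block exactly when $\chi(S\cup\{u\})=\chi(S\cup\{v\})$ for all $(r-1)$-sets $S$ avoiding both. For $d\ge2$ no estimator can recover $x$ in general, as the example in the Introduction shows.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{proofs}

The \emph{link} of a set $f$ is the family of $r$-sets containing $f$, and $\chi_f$ is the restriction of $\chi$ to the link. The \emph{distance} between two colourings of a link is the fraction of $r$-sets on which they differ. We first estimate $\chi$ on most $r$-sets. We then estimate it on most of the link of \emph{every} vertex, of every pair, and so on up to every $d$-set. A majority vote removes the remaining errors. Only the step for $d$-sets needs the sharp constant.

We begin with a statement about the model alone, on an unlimited supply of vertices. Put $\kappa=2^{-2^r-1}$.

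\begin{proposition}\label{predict}
Let $e$ be a set of at most $r$ vertices and let $0\le j<|e|$. Let $A_0\subset A_1\subset\cdots$ be sets of vertices outside $e$, called anchors, with $|A_m|=m$. Let $\cL$ be the $\sigma$-field generated by all classes $x_S$ with $|S\cap e|\le j$. Let $\cC_m\subset\cL$ be generated by the colours of those $r$-subsets of $e\cup A_m$ that meet $e$ in at most $j$ vertices. If $g\in[0,1]$ is a function of the colours inside $e\cup A_b$, and $m>2b$, then
\[
\E\big(\E[g\mid\cL]-\E[g\mid\cC_m]\big)^2\le C^{(b+r)^r}m^{-\kappa}.
\]
\end{proposition}

\begin{proof}
A \emph{product over $A$} is a function $\Phi=\prod_T\phi_T$, where $T$ runs over the $j$-subsets of $e$ and $\phi_T\in[-1,1]$ is a function of $x|(T\cup A)$. Put $w=r2^r$. Let $h\in[-1,1]$ be a function of the colours inside $e\cup A_s$, and let $\Phi$ be a product over $A_s$. We claim that there is a $\cC_{s+w}$-measurable $k\in[-1,1]$ with
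\begin{equation}\label{doubling}
|\E h\Phi|^{2^{2^r}}\le\E hk.
\end{equation}

Choose one factor $\phi_T$ and let $\Psi=h\prod_{U\ne T}\phi_U$. Let a prime denote evaluation after the vertices of $e\setminus T$ are replaced by the next unused anchors. Given $x|(T\cup A_s)$, the variables $\Psi$ and $\Psi'$ are independent and identically distributed. By the Cauchy--Schwarz inequality,
\[
|\E h\Phi|^2\le\E\big(\E[\Psi\mid x|(T\cup A_s)]\big)^2=\E\Psi\Psi'=\E\Big[hh'\prod_{U\ne T}\phi_U\phi_U'\Big].
\]
Here $h'$ is a function of the colours inside $T\cup A_{s+r}$, so it is $\cC_{s+r}$-measurable. Each $\phi_U\phi'_U$ is a function of $x|(U\cup A_{s+r})$. Thus the right side has the original form, with $hh'$ in place of $h$, with $r$ more anchors, and with one factor fewer. There are at most $2^r$ factors, and removing them all gives \eqref{doubling}.

Write $g_s=\E[g\mid\cC_s]$. This is a martingale in $[0,1]$, so its expected squared increments sum to at most $1$. We may assume $m\ge4w$. Then there is an $s\in[b,m-w]$ with $\E(g_{s+w}-g_s)^2\le C/m$. Take $h=g-g_s$ in \eqref{doubling}. Since $\E hk=\E(g_{s+w}-g_s)k$, we obtain $|\E h\Phi|\le Cm^{-\kappa}$ for every product $\Phi$ over $A_s$.

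Now let $F=\E[g\mid\cL]$. The sets $S$ with $|S\cap e|\le j$ form a family closed under taking subsets. Hence $F$ depends only on the classes of those members of the family that lie in $e\cup A_b$. Each such member lies in some $T\cup A_b$. Summing over the possible values of these classes expresses $F$ as a sum of at most $C^{(b+r)^r}$ products over $A_b$. Finally, $g_s=\E[F\mid\cC_s]$, and so
\[
\E(F-g_m)^2\le\E(F-g_s)^2=\E hF\le C^{(b+r)^r}m^{-\kappa}.\qedhere
\]
\end{proof}

We now construct the estimator, assuming \eqref{above}. Two reductions come first.

\emph{The scale.} W.h.p.\ the density of $H$ is $(1+o(1))\rho\,\E P_e$. Let $\rho'$ be the largest integer power of $2$ not exceeding this density. W.h.p.\ it takes one of two deterministic values, each within a constant factor of $\rho$, and it suffices to analyse the estimator for each of them. Replacing $(\rho,D)$ by $(\rho',D\rho/\rho')$ changes none of $H$, $\chi$ and $\lambda I$, and the estimates below are uniform under such rescalings. So we may assume that $\rho$ is known.

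\emph{The depth.} Let $d'$ be the largest integer below $r$ with $\rho n^{r-d'}\ge(\log n)^{3/4}$. By \eqref{above}, $d'\ge d$, and by passing to subsequences we may take $d'$ constant. If $d'>d$, we regard the model as having depth $d'$, with constant labels on the added levels. Up to Proposition \ref{exact} we write $d$ for $d'$. All that we use is
\begin{equation}\label{used}
\rho n^{r-d}\ge(\log n)^{3/4},\qquad
\lambda\Delta\ge(d+\epsilon)\log n\ \text{ for every positive }\Delta.
\end{equation}
The second condition is empty if levels were added.

The estimator uses the parameters
\begin{gather*}
\tau=(\log n)^{-1/4},\qquad\eta=(\log n)^{-1/8},\qquad J=\lceil\log\log n\rceil,\\
m_1=\lfloor\log J\rfloor,\qquad m_{i+1}=\lfloor\log\log m_i\rfloor\quad(1\le i\le d+1).
\end{gather*}
For each $j\le d$ and each $j$-set $f$, it will produce an estimate $\hat\chi_f$ within distance $O(\delta_j)$ of $\chi_f$, where
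\[
\delta_0=\eta,\qquad\delta_j=m_j^{-\kappa}\quad(1\le j<d),\qquad\delta_d=m_{d+1}^{-\kappa}.
\]

The $r$-sets are split at random into \emph{batches} $0,\dots,d$. For $j=0,\dots,d-1$ in turn, each unused $r$-set joins batch $j$ with probability $\tau$. The rest form batch $d$. By the Chernoff bound, w.h.p.\ the batches below $d$ occupy a fraction $O(\tau)$ of the link of every set of at most $d$ vertices. Step $j$ reads $H$ only on batch $j$.

Let $|f|=j<d$. Let $\cQ$ be a list of $[0,J]$-valued arrays on the link of $f$, determined by the earlier steps, with $\log|\cQ|=O(Jn^{d-j})$. \emph{Selecting from $\cQ$} means applying the least squares rule of Lemma \ref{select} to the indicators of the hyperedges in batch $j$, with $\nu=\tau\rho$. If the link has $N$ elements, then $\nu N\ge cn^{d-j}\sqrt{\log n}$ by \eqref{used}. The lemma shows that, with conditional probability at least $1-e^{-n}$, the selected array satisfies
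\begin{equation}\label{oracle}
\|\hat Q-P\|^2\le\min_{Q\in\cQ}\|Q-P\|^2+O(\eta).
\end{equation}
Here $\|\cdot\|^2$ is the mean square over the link. So w.h.p.\ \eqref{oracle} holds for all selections made below.

We also assume that $x$ is \emph{typical} in the sense of Lemma \ref{typical}. For $|f|\le r$, the restriction $x|f$ takes one of finitely many values, each of positive probability. Typicality therefore gives the following transfer principle.

\begin{quote}
(T) Consider an event of model probability $\alpha$ concerning a set $f$, with $|f|\le r$, and at most $\log\log n$ further vertices. For \emph{every} placement of $f$ in $V$, the event occurs for a fraction at most $C\alpha+n^{-1/4}$ of the placements of the further vertices. If $|f|=d$, this remains true after $x_f$ is replaced by any admissible class.
\end{quote}
The last sentence holds because, given its boundary, $x_f$ is independent of all other classes.

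\begin{proposition}\label{initial}
From batch $0$ one can compute, w.h.p., the number $q$, numbers $\hat v_i\ge0$ with $|\hat v_i-v_i|\le2\eta^{1/4}$, and a colouring $\hat\chi_\emptyset$ within distance $O(\eta)$ of $\chi$. For $m\le m_1+r$, the law $\hat\mu_m$ of $\hat\chi_\emptyset$ on a uniformly random $m$-tuple of distinct vertices is within total variation distance $O(\eta^{1/2})$ of the model law of the colours on $[m]$.
\end{proposition}

\begin{proof}
List all arrays $e\mapsto D'(y|e)$, with $e$ read in increasing order. Here $y$ is a labelling of depth $d$ with alphabet $[J]$, and $D'$ takes values in $[0,J]$ that are multiples of $1/\lceil\log n\rceil$. The logarithm of the size of the list is $O(n^d\log J)$. For large $n$, one member is uniformly within $1/\log n$ of $P$. Selection therefore gives $\hat P$ with $\|\hat P-P\|^2=O(\eta)$. In particular, only a fraction $O(\eta^{1/2})$ of its entries err by more than $\eta^{1/4}/2$.

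Call a value $t$ of $\hat P$ \emph{popular} if at least a fraction $\eta^{1/4}$ of the entries lie within $\eta^{1/4}$ of $t$. Every popular value is within $2\eta^{1/4}$ of some $v_i$. Every colour has frequency at least $c$, so every $v_i$ has a popular value within $\eta^{1/4}/2$. Take a maximal set of popular values that are pairwise more than $4\eta^{1/4}$ apart. It contains exactly one value $\hat v_i$ near each $v_i$. Rounding $\hat P$ to the nearest $\hat v_i$ gives $\hat\chi_\emptyset$, which has error $O(\eta)$.

A random $m$-tuple contains a wrongly coloured $r$-set with probability $O(m^r\eta)$. Together with typicality at $f=\emptyset$, this gives the last assertion.
\end{proof}

The \emph{edge rule} $G_m$ is applied to an ordered $r$-set $e$ and an $m$-tuple $A$ of anchors. Its inputs are the colours of the $r$-subsets of $e\cup A$ that meet $e$ in at most $d$ vertices. It returns the most likely colour of $e$ under $\hat\mu_{m+r}$, given these inputs.

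Apply Proposition \ref{predict} with $j=d$, $b=0$, and $g$ the indicator of a colour of $e$. Here $g$ is $\cL$-measurable. So the best rule with these inputs errs with model probability $O(m^{-\kappa})$. Using $\hat\mu_{m+r}$ in place of the true law adds $O(\eta^{1/2})$. Hence, for $m\le m_1$,
\begin{equation}\label{edge}
G_m\text{ errs with model probability }O(m^{-\kappa}).
\end{equation}

The edge rule lets us rebuild a link from a small part of it. Let $|f|=j$ with $1\le j\le d$, and let $A$ be an $m$-tuple outside $f$. A \emph{seed} is a colouring $u$ of the $r$-sets that contain $f$ and have at most $d-j$ vertices outside $f\cup A$. Its \emph{extension} is the following colouring of the link of $f$. If $e\supset f$ is disjoint from $A$, list $f$ first and $e\setminus f$ in increasing order, and apply $G_m$ to $(e,A)$. The colour of an input $e'$ is read from $u$ if $e'\supset f$, and from $\hat\chi_{e'\cap f}$ otherwise. The sets $e$ that meet $A$ get colour $1$.

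\begin{proposition}\label{extension}
Suppose that the estimates for all sets of size less than $j$ have error $O(\delta_{j-1})$. Let $|f|=j$ and $m\le m_1$. Averaged over $A$, the distance between $\chi_f$ and the extension of the true seed is $O(m^{-\kappa}+m^r\delta_{j-1})$. If $j=d$, the same holds after $x_f$ is replaced by any admissible class.
\end{proposition}

\begin{proof}
Choose $A$ and $e\setminus f$ uniformly at random and disjoint. By \eqref{edge} and (T), the rule errs on the true inputs with probability $O(m^{-\kappa})$. Fixing the order of $e\setminus f$ costs at most a factor $r!$.

There are $O(m^r)$ inputs. Consider one that does not contain $f$, and let $g$ be its intersection with $f$. Up to the same factor, it is uniformly distributed among the $r$-sets that meet $f$ in $g$. These make up a fraction $1-o(1)$ of the link of $g$. So this input is misread with probability $O(\delta_{j-1})$.

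The sets meeting $A$ contribute $O(m/n)$. For the last assertion, use the last sentence of (T), and note that changing $x_f$ changes no colour outside the link of $f$.
\end{proof}

\begin{proposition}\label{small}
For $1\le j<d$, one can compute from batches $0,\dots,j$ estimates $\hat\chi_f$ that w.h.p.\ have error $O(\delta_j)$ for all $j$-sets $f$.
\end{proposition}

\begin{proof}
We use induction on $j$. List the extensions of all seeds, over all $m_j$-tuples $A$, and replace each colour $i$ by $\hat v_i$. A seed has $O(m_j^rn^{d-j})$ entries, so the logarithm of the size of the list is $O(Jn^{d-j})$. Since $m_j^r\delta_{j-1}=o(\delta_j)$, Proposition \ref{extension} gives a member $Q$ with
\[
\|Q-P\|^2=O(\delta_j+\eta^{1/2})=O(\delta_j).
\]
By \eqref{oracle}, the selected member satisfies the same bound. The $v_i$ are distinct constants, so its colouring has error $O(\delta_j)$.
\end{proof}

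For a $d$-set $f$, the link may contain only $O(\log n)$ hyperedges. A list that merely contains a good candidate is then not enough, because a spurious candidate could be harder to reject than any real alternative. We need a list without spurious members.

Let $\Lambda_f$ be the set of colourings of the link of $f$ that arise when $x_f$ is replaced by an admissible class. This is the list that the oracle would use. We compare lists in the Hausdorff distance.

\begin{proposition}\label{lists}
From batches $0,\dots,d-1$ one can compute lists $\hat\Lambda_f$ of at most $m_{d+1}$ colourings that w.h.p.\ are within distance $O(\delta_d)$ of $\Lambda_f$ for all $d$-sets $f$.
\end{proposition}

\begin{proof}
Put $m=m_d$ and $b=m_{d+1}$. For an $m$-tuple $A$, let $B$ consist of its first $b$ entries. A seed for $(f,B)$ colours exactly the $r$-subsets of $f\cup B$ that contain $f$.

First work in the model. For a seed $u$, let $g_u$ be the indicator that $u$ is the true seed. Apply Proposition \ref{predict} with $e=f$ and $j=d-1$. Then $\cL$ is generated by all classes except $x_f$. So $F_u=\E[g_u\mid\cL]$ is at least $c$ if some admissible class of $f$ produces $u$, and is $0$ otherwise.

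Let $\hat F_u$ be the conditional probability of $u$ under $\hat\mu_{m+d}$, given the colours of the $r$-subsets of $f\cup A$ that do not contain $f$. Where it is undefined, use any distribution on seeds. This function minimizes the squared error in predicting $g_u$ under $\hat\mu_{m+d}$. Under the model, its squared error is therefore within $O(\eta^{1/2})$ of that of $\E[g_u\mid\cC_m]$. Subtracting $\E(g_u-F_u)^2$ from both errors gives
\[
\E(\hat F_u-F_u)^2\le C^{(b+r)^r}m^{-\kappa}+O(\eta^{1/2}).
\]
\emph{Keep} the seeds with $\hat F_u\ge1/b$. At most $b$ are kept. There are at most $q^{b^r}$ seeds, and $b\le\log\log m$. By Markov's inequality and a union bound, the kept seeds are exactly those produced by admissible classes, except with model probability $O(m^{-\kappa/2})$.

Now fix a $d$-set $f\subset V$. For each $A$, apply this rule, reading each input $e'$ from $\hat\chi_{e'\cap f}$. Let $\Lambda(A)$ consist of the extensions, with anchors $B$, of the kept seeds. If none is kept, use one arbitrary colouring.

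By (T), and by counting misread inputs as before, the kept set is wrong for a fraction
\[
O(m^{-\kappa/2}+m^r\delta_{d-1})=o(\delta_d)
\]
of the tuples $A$. When it is right, the distance from $\Lambda(A)$ to $\Lambda_f$ is at most the sum, over the admissible classes, of the errors of the extensions of their seeds. By Proposition \ref{extension}, the average $\delta$ of the distance from $\Lambda(A)$ to $\Lambda_f$ is therefore $O(\delta_d)$.

Let $\hat\Lambda_f$ be a list $\Lambda(A)$ that minimizes the average distance to all the lists $\Lambda(A')$. By the triangle inequality, this minimum is at most $2\delta$, and $\hat\Lambda_f$ is within $3\delta$ of $\Lambda_f$.
\end{proof}

\begin{proposition}\label{exact}
Claim \ref{upper} of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
Turn each member of $\hat\Lambda_f$ into a positive array $Q$ by replacing colour $i$ with $\hat v_i+1/m_{d+2}$. Let $\hat\chi_f$ be the member with the smallest Poissonian code length
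\[
\ell(Q)=\sum_e(\rho Q_e-H_e\log Q_e).
\]
Here $H_e$ indicates a hyperedge, and $e$ runs over the part of the link of $f$ in batch $d$.

Condition on $x$, the batches and all earlier steps. The $H_e$ in the sum are then independent, with means $\rho P_e$. Fix a member $Q$ within distance $O(\delta_d)$ of $\chi_f$. Twins of $x_f$ produce the same colouring as $x_f$. So it suffices to exclude each member $Q'$ that lies within $O(\delta_d)$ of the colouring produced by a class $a'$ with $\Delta=\Delta(\beta;x_f,a')>0$, where $\beta$ is the boundary of $f$.

For $0<t<1$, Markov's inequality and $1+z\le e^z$ give
\[
\PP\big(\ell(Q')\le\ell(Q)\big)\le
\exp\Big(\rho\sum_e\Big[P_e\big((Q'_e/Q_e)^t-1\big)-t(Q'_e-Q_e)\Big]\Big).
\]
Suppose that both members have their intended colours at $e$, with values $p=P_e$ and $p'$. Then the summand is
\[
-\big[(1-t)p+tp'-p^{1-t}p'^{\,t}\big]+o(1),
\]
also when $pp'=0$. The other sets in the link, including those outside batch $d$, form a fraction $O(\delta_d+\tau)$. Every summand is $O(m_{d+2})$, and $m_{d+2}(\delta_d+\tau)\to0$. By typicality at $f$, the exponent is thus $-\lambda(\psi(t)+o(1))$, uniformly in $f$.

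Choose a fixed $t$ with $\psi(t)$ close enough to $\Delta$. By \eqref{used}, the probability is at most $n^{-d-\epsilon/2}$. There are at most $n^dm_{d+1}$ pairs $(f,Q')$. Hence w.h.p.\ $\hat\chi_f$ has error $O(\delta_d)$ for every $d$-set $f$.

Finally, fix an $r$-set $e$ and put $m=m_{d+2}$. For each $m$-tuple $A$ outside $e$, apply $G_m$, reading each input $e'$ from $\hat\chi_{e'\cap e}$. This is possible because $|e'\cap e|\le d$. By \eqref{edge}, (T) and the count of misread inputs, the answer is wrong for a fraction $O(m^{-\kappa}+m^r\delta_d)=o(1)$ of the tuples, uniformly in $e$. So the most frequent answer is $\chi(e)$, for every $e$.
\end{proof}

From here on, $d$ again denotes the proper depth.

\begin{proposition}\label{converse}
Claim \ref{lower} of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
An estimator can always delete hyperedges at random, so we may assume $\lambda I=(d-\epsilon)\log n$. Fix $\beta,a,a'$ with $\Delta(\beta;a,a')=I$. Write $H_e=Y_eZ_e$, where, given $x$, the $Y_e$ and $Z_e$ are independent Bernoulli variables with means $\rho K$ and $P_e/K$.

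Let $\cF$ contain each $d$-set independently with probability $n^{-\epsilon/2}$, and give each member a uniformly random order. Call an $r$-set \emph{shared} if it contains two or more members of $\cF$. Call $f\in\cF$ \emph{clean} if
\begin{enumerate}
\item[(a)] its boundary is $\beta$ and $x_f\in\{a,a'\}$;
\item[(b)] $Y_e=0$ for every shared $e\supset f$;
\item[(c)] for each value of the pair $(p,p')$ in Definition \ref{divergence}, the number of unshared $e\supset f$ on which $a,a'$ produce this value, divided by $\binom n{r-d}$, is within $1/\log n$ of its probability.
\end{enumerate}
For typical $x$, w.h.p.\ at least $cn^{d-\epsilon/2}$ members satisfy (a). Given that $f$ is one of them, each $e\supset f$ is shared with probability $O(n^{-\epsilon/2})$. Hence (b) fails with probability $O(\lambda n^{-\epsilon/2})=o(1)$. By typicality and Markov's inequality, (c) also fails with probability $o(1)$. So w.h.p.\ there are at least $cn^{d-\epsilon/2}$ clean sets.

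Reveal to the estimator the ordered family $\cF$, the $Y_e$ of the shared sets, the list of clean sets, and all classes except those of the clean sets. Conditions (b) and (c) do not involve the classes of members of $\cF$. Given the revealed information, the hidden classes are therefore independent, and each equals $a$ or $a'$ with probabilities at least $c$.

The class of a clean set $f$ affects $H$ only on the unshared sets containing $f$. These families are disjoint for different $f$. So the estimator faces independent binary testing problems. By (c) and Lemma \ref{bayes}, each has error probability at least
\[
ce^{-(I+o(1))\lambda}=n^{-d+\epsilon-o(1)}.
\]
By (c), the colouring $\chi$ and the revealed information determine every hidden class. Hence $\chi$ is recovered with probability at most
\[
o(1)+\big(1-n^{-d+\epsilon-o(1)}\big)^{cn^{d-\epsilon/2}}=o(1).\qedhere
\]
\end{proof}

\begin{proposition}\label{codeprop}
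Claim \ref{plateau} of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
Let $A$ consist of the first $\lceil C\log n\rceil$ vertices. Let $s(x)$ record the classes of all sets of size less than $d$, and of all $d$-sets meeting $A$. It has a fixed-length encoding of $O(n^{d-1}\log n)$ nats.

We claim that a decoder who knows the model can find $x$ from $H$ and $s(x)$ w.h.p. By claim \ref{upper}, with the random choices of the estimator suitably fixed, it can find $\chi$. Let $f$ be a $d$-set disjoint from $A$, and let $a'\ne x_f$ be admissible. Take $\lfloor|A|/(r-d)\rfloor$ disjoint $(r-d)$-subsets $S$ of $A$. All classes inside $f\cup S$ except $x_f$ are recorded in $s(x)$. Given $x|f$, the restrictions $x|(f\cup S)$ are independent. As there are no twins, each colour $\chi(f\cup S)$ rules out $a'$ with probability at least $c$. For large $C$, a union bound over $f$ and $a'$ proves the claim.

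Let $l(H)$ be the length function of a prefix code. Appending $s(x)$ gives a prefix code for the correctly decoded pairs $(x,H)$, with lengths $l'=l(H)+O(n^{d-1}\log n)$. We now use Barron's argument \cite{Barron}. By Kraft's inequality, the pairs among these with $\PP(x,H)\le e^{-l'}/n$ have total probability at most $1/n$. So w.h.p.\ $-\log\PP(x,H)\le l'+\log n$, and \eqref{planted} gives the first assertion. For the second, apply the first to the prefix code with lengths $\min_yL(H\mid y)$.
\end{proof}

\begin{proposition}\label{shallowprop}
Claim \ref{shallow} of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
The labellings in question, with all possible counts, give a deterministic family of $\exp(o(n^d))$ arrays $R=(R_e)$ of hyperedge probabilities. Put
\[
U_R=\sum_e\min\Big\{1,\big(\sqrt{P_e}-\sqrt{R_e/\rho}\big)^2\Big\}.
\]
Condition on the levels of $x$ below $d$. Since the depth is proper, w.h.p.\ there are $cn^r$ sets $e$ for which $P_e$ is conditionally non-constant. Then the conditional mean of $U_R$ is at least $cn^r$ for every $R$. The classes of the $d$-sets are independent, and each affects $U_R$ by $O(n^{r-d})$. By McDiarmid's inequality, there is a constant $c_0>0$ such that $U_R\ge c_0n^r$ except with probability $e^{-cn^d}$. So w.h.p.\ this holds for all $R$.

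Fix such an $x$, and let $R(H)$ be the probability of $H$ under $R$. The Hellinger affinity of Bernoulli laws with means $u,v$ is at most $\exp(-(\sqrt u-\sqrt v)^2/2)$. Therefore
\[
\E\Big[\sqrt{R(H)/\PP(H\mid x)}\ \Big|\ x\Big]\le e^{-c_0\rho n^r/2}.
\]
By \eqref{above}, $n^d=o(\rho n^r)$. Markov's inequality and a union bound show that w.h.p.
\[
-\log R(H)\ge-\log\PP(H\mid x)+c_0\rho n^r/2\quad\text{for all }R.
\]
Since $-\log\PP(x)=O(n^d)$, the claim follows from \eqref{planted}.
\end{proof}

\section{Algorithms and running time}\label{algos}

The estimator of Section \ref{proofs} searches its lists exhaustively, which takes time at most $\exp(n^{r-1+o(1)})$. Its slowly growing parameters serve the asymptotic proof and are not meant for practice. Well above the threshold, it is enough to run the estimator on small subhypergraphs.

\begin{algorithm}\label{vote}
\textbf{Input:} $H$ and an integer $N$.
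\begin{enumerate}
\item Delete each hyperedge independently with probability $1/2$.
\item For each $r$-set $e$, choose $\lfloor(n-r)/(N-r)\rfloor$ disjoint sets $W$ of $N-r$ vertices outside $e$. For each $W$, run the estimator on the subhypergraph induced by $e\cup W$, with the hyperedge $e$ removed if it is present.
\item \textbf{Output} for each $e$ the colour that it received most often.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{fast}
Suppose that $N\to\infty$, $N=o(n/\log n)$ and $\rho N/\log N\to\infty$. Then Algorithm \ref{vote} recovers $\chi$ w.h.p., in time $n^{O(1)}\exp(N^{r-1+o(1)})$. In particular, if $\rho\ge(\log n)^{-1/(r+1)}$, then exact recovery takes polynomial time for every model.
\end{proposition}

\begin{proof}
After step 1, each subhypergraph satisfies \eqref{above} with $N$ in place of $n$. Given $x$, removing $e$ has the same effect as conditioning on its absence, an event of probability at least $1/2$. Conditioning on $x|e$ costs another constant factor. So given $x|e$, the votes for $e$ are independent, and each is wrong with probability $o(1)$. The majority is wrong with probability at most $e^{-cn/N}=o(n^{-r})$. For the last assertion take $N=\lceil(\log n)^{1/r}\rceil$.
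\end{proof}

This covers the dense setting of \cite{RBN}. For $r=3$ and $\rho$ of order $n^{\alpha-1}$, with $0<\alpha<1$, the choice $N=\lceil\rho^{-1}\log^2n\rceil$ gives time $\exp(n^{2-2\alpha+o(1)})$.

There is evidence that this exponent is right for $\alpha<1/2$, so that no efficient estimator reaches the threshold for all models. Polynomials of degree $k$ are a common proxy for algorithms with running time roughly $e^k$ \cite{SW}. For them, a theorem of Dotterrer, Guth and Kahle has the following consequence.

\begin{proposition}
Consider the parity model with $r=3$ and $d=2$. Let $0<\alpha<1/2$, $\epsilon>0$ and $\rho\le n^{\alpha-1}/2$. Every polynomial $f$ of degree at most $n^{2-2\alpha-\epsilon}$ in the indicators $H_e$ satisfies $|\E f\sigma_{123}|=o(1)\,(\E f^2)^{1/2}$.
\end{proposition}

\begin{proof}
Write $H_e=Y_e(1+\xi_e\sigma_e)/2$. Here the $Y_e$ are Bernoulli with mean $2\rho$, the $\xi_e$ are signs with mean $\theta$, and all are independent of each other and of $x$. Given $(Y,\xi)$, the polynomial $f$ is a linear combination of products of at most $n^{2-2\alpha-\epsilon}$ signs $\sigma_e$ with $Y_e=1$. Such a product is orthogonal to $\sigma_{123}$, unless the boundary modulo $2$ of its triples is the triangle $123$.

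By \cite[Theorem 6.1]{DGK}, when triples are chosen independently with probability $n^{\alpha-1}$, w.h.p.\ no family of at most $n^{2-2\alpha-\epsilon}$ chosen triples has this boundary. The same then holds for smaller probabilities. So $\E[f\sigma_{123}\mid Y,\xi]=0$ outside an event of probability $o(1)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\appendix

\section{Concentration and Chernoff bounds}\label{app}

\begin{lem}\label{typical}
W.h.p.\ the labelling $x$ is typical, in the following sense. Let $f\subset V$ with $|f|\le r$, and let $m\le\log\log n$. Keep $x$ fixed, and let $z$ be a uniformly random $m$-tuple of distinct vertices outside $f$. Then the law of the labelling induced on $(f,z)$ is within total variation distance $n^{-1/4}$ of its model law conditioned on $x|f$.
\end{lem}

\begin{proof}
Generate each class $x_S$ from its boundary and an independent uniform variable. Condition on the variables of the subsets of $f$, and group the others by the largest vertex of $S\setminus f$. Changing the group of a vertex $v$ changes only the classes of sets containing $v$. It therefore changes the frequency of a given induced labelling by $O(m/n)$.

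The mean of this frequency is the conditional model probability. By McDiarmid's inequality, the frequency deviates from it by more than $n^{-1/3}$ with probability at most $2\exp(-cn^{1/3}/m^2)$. There are at most $C^{(m+r)^r}=n^{o(1)}$ induced labellings. A union bound over them, over $f$ and over $m$ gives the claim.
\end{proof}

\begin{lem}\label{select}
Let $P\in[0,K]^N$ and $\nu>0$. Let $X_1,\dots,X_N$ be independent Bernoulli variables with means $\nu P_e$, except for at most $\gamma N$ indices at which $X_e=0$. Let $\cQ\subset[0,J]^N$ be finite, where $J\ge1$, and let $\hat Q\in\cQ$ minimize $\sum_e(Q_e^2-2Q_eX_e/\nu)$. For $0<\eta\le1$, with probability at least $1-2|\cQ|\exp(-c\eta^2\nu N/J^2)$,
\[
\|\hat Q-P\|^2\le\min_{Q\in\cQ}\|Q-P\|^2+4\eta+4\gamma JK.
\]
\end{lem}

\begin{proof}
The variables $Q_eX_e/\nu$ are bounded by $J/\nu$ and have variances at most $J^2K/\nu$. By Bernstein's inequality, with the stated probability their average is within $\eta$ of its mean for every $Q\in\cQ$. The criterion, divided by $N$, is then within $2\eta+2\gamma JK$ of $\|Q-P\|^2-\|P\|^2$ for every $Q$.
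\end{proof}

\begin{lem}\label{bayes}
Let $\rho\to0$ and $\lambda=\rho N\to\infty$. Let $\mu$ and $\mu'$ be the laws of independent Bernoulli variables with means $\rho p_e$ and $\rho p'_e$. Suppose that each $(p_e,p'_e)$ is a value of the pair $(p,p')$ in \eqref{psi}, and that a value of probability $w$ occurs $(w+o(1))N$ times. Then $\sum\min(\mu,\mu')\ge e^{-(\Delta+o(1))\lambda}$.
\end{lem}

\begin{proof}
We work on the common support of $\mu$ and $\mu'$. Put $X=\log(\mu'/\mu)$ and
\[
Z(t)=\sum\mu^{1-t}\mu'^{\,t}=\prod_e\big[(1-\rho p_e)^{1-t}(1-\rho p_e')^t+\rho\,p_e^{1-t}(p'_e)^{t}\big].
\]
Since $\rho\to0$, we have $\log Z(t)=-\lambda(\psi(t)+o(1))$, and the same relation holds between the derivatives.

Let $t$ maximize $\psi$, and let $\E_t$ refer to the product law $\mu^{1-t}\mu'^{\,t}/Z(t)$. Under this law, $X$ has mean $-\lambda(\psi'(t)+o(1))$ and variance $O(\lambda)$. There are three cases: $\psi'(t)=0$; or $t=0$ and $\psi'(0)<0$; or $t=1$ and $\psi'(1)>0$. In each of them $\E_t\max\{tX,(t-1)X\}=o(\lambda)$. By Jensen's inequality,
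\[
\sum\min(\mu,\mu')=Z(t)\,\E_t\,e^{-\max\{tX,(t-1)X\}}\ge e^{-(\Delta+o(1))\lambda}.\qedhere
\]
\end{proof}

\end{document}
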